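# On Learning Monotone DNF of Bounded Codegree under Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a monotone DNF in which each variable occurs in at most $k$ terms can be PAC learned from random examples, under any constant-bounded product distribution, in time $\mathrm{poly}(n,1/\epsilon)\cdot k^{O(\log k)}$. This is polynomial for $k=2^{O(\sqrt{\log n})}$. Earlier polynomial-time algorithms for this class needed either $k=O(1)$ or at most $2^{O(\sqrt{\log n})}$ terms in the whole formula. We then let variables occur arbitrarily often, and ask only that for some constant $c$, every $c$ variables occur together in at most $k$ terms. Such formulas can have any polynomial size. We learn them under the same distributions in time $\mathrm{poly}(n)\cdot(k/\epsilon)^{O(\log(k/\epsilon))}$, which is polynomial when $k/\epsilon=2^{O(\sqrt{\log n})}$.

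## 1 Introduction

A monotone DNF is an OR of terms, each of which is an AND of unnegated variables. Valiant [19] showed that such formulas are efficiently learnable with membership queries. It is still unknown whether they can be learned in polynomial time from uniformly random examples alone. The main worst-case result, due to Servedio [18], handles formulas with $2^{O(\sqrt{\log n})}$ terms. This paper shows that the same bound only needs to hold *locally*. The formula may have polynomially many terms, provided that few of them pass through any one variable, or through any one set of $c$ variables.

### 1.1 Previous Work

With membership queries, Jackson [9] learns all polynomial-size DNF in polynomial time under constant-bounded product distributions. From uniform examples alone, Verbeurgt [20] learns them in time $n^{O(\log n)}$. Polynomial-time algorithms for monotone DNF have come mainly from three lines of work.

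- **Few terms.** Bshouty and Tamon [3] learn monotone DNF with almost $\log^2 n$ terms to constant error. Servedio [18] reached $2^{O(\sqrt{\log n})}$ terms by first finding the influential variables and then estimating Fourier coefficients on those variables only. Feldman [4] improved the running time for $t$ terms to $\tilde O\big(n\,(t\log(t/\epsilon))^{O(\log(t/\epsilon))}\big)$.
- **Few occurrences.** A DNF is *read-$k$* if no variable occurs in more than $k$ terms. Kearns, Li and Valiant [14] learn read-once DNF under the uniform distribution. Hancock and Mansour [6] learn monotone read-$k$ DNF under constant-bounded product distributions in polynomial time for every fixed $k$.
- **Random formulas.** Jackson, Lee, Servedio and Wan [10] and Sellie [17] learn randomly generated monotone DNF of polynomial size under the uniform distribution.

Polynomial-time algorithms are also known for monotone decision trees at constant error [15], and for DNF under randomly perturbed product distributions [12].

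Some restriction is necessary for statistical query (SQ) algorithms. Foroughmand-Araabi and Goliaei [5] recently constructed monotone DNF with $n^{o(1)}$ terms whose SQ complexity under the uniform distribution is $n^{\omega(1)}$, even at error $1/100$. Their formulas pack many terms onto small blocks of variables, so that the low-order correlations inside a block cancel.

### 1.2 Our Results

Say that a DNF has *$c$-codegree at most $k$* if every set of $c$ variables is contained in at most $k$ terms. For $c=1$ this means read-$k$. Under any constant-bounded product distribution, we learn the following classes from random examples.

- Monotone read-$k$ DNF, in time $\mathrm{poly}(n,1/\epsilon)\cdot k^{O(\log k)}$ (Theorem 1).
- Monotone DNF of $c$-codegree at most $k$, for any constant $c$, in time $\mathrm{poly}(n)\cdot(k/\epsilon)^{O(\log(k/\epsilon))}$ (Theorem 2).

The first result raises the number of occurrences allowed in [6] from a constant to $2^{O(\sqrt{\log n})}$. It also contains the polynomial-time DNF result of [18], since a $t$-term DNF is read-$t$. For $\epsilon\ge 2^{-O(\sqrt{\log n})}$, the second result covers all three lines of work above under one worst-case condition.

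The algorithm uses only statistical queries, and its hypothesis is a monotone DNF. By [5], no SQ algorithm can replace $k^{O(\log k)}$ by $\mathrm{poly}(k)$. Monotonicity is also needed. A parity of $\log k$ variables has a DNF with at most $k$ terms, and these parities have superpolynomial SQ complexity as soon as $k\to\infty$ [2].

The method of [18] does not apply here, because all $n$ variables may be equally influential. We look instead for the variables that share a term with a given variable. The natural test is a second derivative of $f$, but its positive and negative contributions can cancel, as they do in [5]. Two ideas control the cancellation.

1. We count a derivative only when the *top* point of its subcube is rejected by the current hypothesis. Terms that have already been learned then contribute nothing. The price is that we must work on an arbitrary down-set.
2. We prove an entropy inequality that holds on every down-set. It implies that, on average, only $O(\log k)$ variables of a satisfied term can be bypassed by nearby terms. This bounds the remaining cancellation.

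It follows that for some unlearned term we can find a small set containing all but $O(\log k)$ of its variables. We isolate the term inside this set by the Apriori search of Agrawal and Srikant [1]; related searches over Fourier coefficients appear in [4, 12]. We find the missing variables with a relative version of the influence test of [3, 18]. The use of low-order statistics to detect co-occurring variables is familiar from work on random formulas [10, 17].

Section 2 gives notation and Section 3 proves the structural lemmas. Section 4 describes the algorithm, and Sections 5 and 6 analyze it for the two classes.

## 2 Preliminaries

We identify a point $z\in\{0,1\}^n$ with the set of its ones, and a term with its set of variables. Thus $z$ satisfies $T$ if $T\subseteq z$. The target is a monotone DNF $f:\{0,1\}^n\to\{0,1\}$ with $s$ distinct terms, listed in order of nondecreasing size.

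For a positive point $z$, let $T(z)$ be the first term that $z$ satisfies. Let $P(z)$ be the intersection of all terms that it satisfies. The elements of $P(z)$ are the *pivotal* variables, those $i$ with $f(z\setminus i)=0$.

Throughout, $\mu$ is a product distribution with $p_i=\Pr[z_i=1]\in[1/\beta,1-1/\beta]$. The numbers $\beta\ge2$ and $c\ge1$ are constants, and $O(\cdot)$ may depend on them. We assume $n\ge 2c$. Put $q=1-1/\beta$ and $p(A)=\prod_{i\in A}p_i\le q^{|A|}$.

A *down-set* is a set of points closed under taking subsets. A set $Z$ of points is *$A$-closed* if all its points contain $A$, and deleting an element outside $A$ from a point of $Z$ gives a point of $Z$.

**Fact 1 (Harris [7]).** Let $Z$ be $A$-closed. If $E$ is an increasing event then $\mu(Z\cap E)\le\mu(Z)\,\mu(E\mid z\supseteq A)$. The reverse inequality holds if $E$ is decreasing. In particular,
$$\mu\{z\in Z:z\supseteq A'\}\le q^{|A'\setminus A|}\mu(Z).$$

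**Fact 2 (Janson; see [11], Chapter 2).** Let $A_1,\dots,A_m$ be nonempty sets and let $\Lambda=\sum_ip(A_i)$. Let $\Delta=\sum p(A_i\cup A_j)$, summed over ordered pairs with $A_i\cap A_j\ne\emptyset$, including $i=j$. The probability that $z$ contains no $A_i$ is at most $\exp(-\Lambda^2/(2\Delta))$.

Information is measured in nats. We use Pinsker's inequality in the form $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\ge2(a-b)^2$.

### 2.1 The Learning Model

The learner receives $n,c,k,\beta$, parameters $0<\epsilon,\delta\le1/2$, and independent examples $(x,f(x))$ with $x\sim\mu$. It is not told the $p_i$. With probability at least $1-\delta$ it must output $h$ with $\mu\{h\ne f\}\le\epsilon$.

### 2.2 Derivatives on a Down-Set

Let $\mathcal R=(R_1,\dots,R_e)$ be disjoint nonempty blocks with union $R$. For $z\supseteq R$ and a down-set $X$, define
$$\partial_{\mathcal R}f(z)=\sum_{J\subseteq[e]}(-1)^{|J|}f\Big(z\setminus\bigcup_{j\in J}R_j\Big),\qquad S_X(\mathcal R;A)=\sum_{z\in X,\ z\supseteq R\cup A}\mu(z)\,\partial_{\mathcal R}f(z).$$
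We never use more than $2c$ blocks, so $|\partial_{\mathcal R}f|\le4^c$. When the blocks are the singletons of a set $B$ and $A=\emptyset$, we write $\partial_Bf$ and $S_X(B)$.

These sums can be estimated from random examples. Let $\chi_{R_j}(x)$ equal $1$ if $R_j\subseteq x$, equal $-\prod_{i\in R_j}p_i/(1-p_i)$ if $R_j\cap x=\emptyset$, and equal $0$ otherwise. Then
$$S_X(\mathcal R;A)=\mathbf E_x\Big[f(x)\,\mathbf 1[x\cup R\in X]\,\mathbf 1[A\subseteq x\cup R]\prod_j\chi_{R_j}(x)\Big],\tag{1}$$
and the integrand is bounded by $\beta^{|R|}$ in absolute value.

A *transversal* at a positive point $z$ is a set meeting every term that $z$ satisfies. We need two observations.

**(D1)** If $B\subseteq P(z)$ then $\partial_Bf(z)=1$.

**(D2)** If $\partial_Bf(z)\ne0$ then $z$ is positive, and every $i\in B$ lies in a minimal transversal contained in $B$. In particular, $B$ meets every satisfied term, and every $i\in B$ lies in a satisfied term.

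For (D2), some $Q\subseteq B\setminus i$ must have $f(z\setminus Q)=1$ and $f(z\setminus(Q\cup i))=0$. Every minimal transversal inside $Q\cup i$ then contains $i$.

## 3 Pivotal Variables

### 3.1 An Entropy Inequality

**Lemma 1.** Let $Z$ be the disjoint union of at most $k$ sets $Z_t$, where $Z_t$ is $A_t$-closed. Then
$$\sum_t\sum_{z\in Z_t}\mu(z)\,\big|\{i\in A_t:z\setminus i\in Z\}\big|\le\tfrac12\beta^3\ln k\cdot\mu(Z).$$

*Proof.* Draw $z$ from $\mu$ conditioned on $Z$. Let $t$ be the index of its part, and let $E_i$ be the indicator of $i\in A_t$.

Fix the prefix $z_{<i}$. If $E_i=1$ then $z_i=1$. If $E_i=0$ then $z_i=1$ with probability at most $p_i\le1-1/\beta$, because deleting $i$ preserves both the part and the prefix. Pinsker's inequality gives
$$I(E_i;z_i\mid z_{<i})\ge\frac2{\beta^2}\,\mathbf E\,\mathrm{Var}(E_i\mid z_{<i}).$$
Conditioning on more coordinates can only lower the expected variance. Since $E_i$ is a function of $t$, the chain rule yields
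$$\ln k\ge I(t;z)\ge\sum_iI(E_i;z_i\mid z_{<i})\ge\frac2{\beta^2}\sum_i\mathbf E\,\mathrm{Var}(E_i\mid z_{-i}),$$
where $z_{-i}$ denotes all coordinates except the $i$-th.

Suppose that $i\in A_t$ and $z\setminus i\in Z$. Then $E_i$ is $1$ at $z$ and $0$ at $z\setminus i$, so $\mathrm{Var}(E_i\mid z_{-i})=p_i(1-p_i)$. This value of $z_{-i}$ has probability $\Pr[z]/p_i$. Hence
$$\mathbf E\,\mathrm{Var}(E_i\mid z_{-i})\ge\tfrac1\beta\Pr[i\in A_t,\ z\setminus i\in Z].$$
Summing over $i$ proves the lemma. ∎

### 3.2 Exposed Terms

In this subsection $f$ has $c$-codegree at most $k$ and terms of size at most $w$. Fix an integer $D\ge1$ and a down-set $X$ whose points satisfy only terms with at least $2D+4c$ variables. Put $d=2c-1$.

Let $Y$ be the set of positive $z\in X$ such that $|T'\setminus T''|\le D$ for all terms $T',T''$ satisfied by $z$. Let $Y_T=\{z\in Y:T(z)=T\}$ and $y_T=\mu(Y_T)$. Each $Y_T$ is $T$-closed. Define
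$$\mathrm{Far}(B)=\mu\{z\in X\setminus Y:\ z\supseteq B,\ \partial_Bf(z)\ne0\}.$$

Call a term $T$ *exposed* if it has a $d$-element subset $B$ such that $S_X(B\cup j)\ge y_T/4$ for all but $\sigma_0$ of the variables $j\in T\setminus B$. Here $\sigma_0=O(\log2k)$ is fixed by the next proof.

**Lemma 2.** Let $H$ be a set of variables. Let $\mathcal B$ be the family of $2c$-element sets that avoid $H$ and lie in a term with $y_T>0$. Suppose that $\mu(Y)>0$ and
$$\sum_{B\in\mathcal B}\mathrm{Far}(B)\le\mu(Y),\qquad\sum_{T:\,|T\cap H|\ge c}y_T\le\frac{\mu(Y)}{w^{2c}}.\tag{2}$$
Then for any nonnegative weights $t(\cdot)$ on the terms, some exposed term $T$ satisfies
$$y_T\ge\frac{\mu(Y)}{8sw^{2c}},\qquad t(T)\le8w^{2c}\,\frac{\sum_{T'}t(T')}{\mu(Y)}\;y_T.\tag{3}$$

*Proof.* For $z\in Y$ write $\ell(z)=|T(z)|$ and $a(z)=|T(z)\setminus P(z)|$. Let $W=\sum_Ty_T|T|^d\ge\mu(Y)$.

*Step 1: few variables are non-pivotal.* For each $d$-set $C$, apply Lemma 1 to the union of the at most $k$ sets $Y_T$ with $T\supseteq C$.

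If $z\in Y$ and $i\in T(z)\setminus P(z)$, then $z\setminus i\in Y$ and $|T(z)\cap T(z\setminus i)|\ge\ell(z)-D$. Lemma 1 counts the pair $(z,i)$ for every $C$ inside this intersection. Summing over $C$ gives
$$\sum_{z\in Y}\mu(z)\,a(z)\binom{\ell(z)-D}{d}\le\tfrac12\beta^3\ln k\sum_{z\in Y}\mu(z)\binom{\ell(z)}d.$$
As $\ell(z)\ge2D+2d$, we obtain
$$\sum_{z\in Y}\mu(z)\,a(z)\,\ell(z)^d\le O(\log2k)\,W.\tag{4}$$

*Step 2: there is little cancellation inside $Y$.* Let
$$\mathrm{Near}(B)=\mu\{z\in Y:\ z\supseteq B,\ B\not\subseteq P(z),\ \partial_Bf(z)\ne0\}.$$
We claim that a given $z$ contributes to $\mathrm{Near}(B)$ for only $O(a(z)\ell(z)^d)$ sets $B$ of size $2c$. To see this, we list the elements of such a set one at a time.

By (D2), $B$ contains a minimal transversal of size at least two. This transversal avoids $P(z)$ and meets $T(z)$. So we may take the first element from $T(z)\setminus P(z)$, which allows $a(z)$ choices.

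Suppose a proper subset $B'\subset B$ has been listed. Take a minimal transversal $Q\subseteq B$ with $Q\not\subseteq B'$. The point $z\setminus(Q\cap B')$ is positive, and its first term contains an element of $Q\setminus B'$. There are at most $2^d$ possibilities for $Q\cap B'$, and that term has at most $\ell(z)+D\le 2\ell(z)$ variables. Each further element therefore has $O(\ell(z))$ choices.

This proves the claim. By (4),
$$\sum_{|B|=2c}\mathrm{Near}(B)\le O(\log2k)\,W.\tag{5}$$

*Step 3: most of the weight is exposed.* Let $G_T(B)=\mu\{z\in Y_T:B\subseteq P(z)\}$ and $G(B)=\sum_TG_T(B)$. By (D1),
$$S_X(B)\ge G(B)-4^c\big(\mathrm{Near}(B)+\mathrm{Far}(B)\big).\tag{6}$$
Call $(T,B)$ *weak* if $y_T>0$, $B\subseteq T$, $|B|=2c$ and $S_X(B)<y_T/4$. Give such a pair weight $y_T$. We bound the total weight in three cases.

- *$B$ meets $H$.* These pairs have weight at most $\sum_Ty_T|T\cap H|\,|T|^d\le(c+1)W$, by (2).
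- *$G_T(B)<y_T/2$.* Then $y_T\le2(y_T-G_T(B))$. For $z\in Y_T$, at most $a(z)\ell(z)^d$ of the $2c$-subsets of $T$ are not contained in $P(z)$. By (4), these pairs have weight $O(\log2k)W$.
- *All other weak pairs.* Here $B\in\mathcal B$, $y_T\le2G_T(B)$ and $S_X(B)<G(B)/2$. By (6), $G(B)\le2\cdot4^c(\mathrm{Near}(B)+\mathrm{Far}(B))$. By (2) and (5), these pairs have weight $O(\log2k)W$.

By Markov's inequality, the terms $T$ that occur in only $O(\log2k)|T|^d$ weak pairs contribute at least $W/2$ to $W$. In such a term, a random $d$-subset has $O(\log2k)$ weak extensions in expectation, so the term is exposed. Hence
$$\sum_{T\text{ exposed}}y_T\ge\frac{\mu(Y)}{2w^{2c}}.$$
For each inequality in (3), the terms violating it have total mass $\sum y_T$ at most $\mu(Y)/(8w^{2c})$. Some exposed term therefore satisfies both. ∎

## 4 The Learning Algorithm

### 4.1 Parameters and Estimates

Let $M=\max\{M_0,\,kn^c/\epsilon\}$, where $M_0$ is a constant. The codegree bound gives $s\le2M$. Let
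$$K=k\ln^2M\ \text{ if }c=1,\qquad K=(k/\epsilon)\ln^2M\ \text{ if }c\ge2.$$
We use the parameters
$$\theta=K^{-\alpha_1},\quad D=\lceil\alpha_2\ln K\rceil,\quad r=\lceil\alpha_3\ln K\rceil,\quad\sigma=\lceil\alpha_4\ln K\rceil,\quad L=\lceil K^{\alpha_5}\rceil,$$
$$\rho=M^{-\alpha_6},\quad\eta=\epsilon\rho/8,\quad\tau=M^{-\alpha_7},\quad w=\lceil\alpha_8\ln M\rceil.$$
Each constant $\alpha_i$ is chosen sufficiently large in terms of $c$, $\beta$ and the earlier constants. Finally, $M_0$ is chosen sufficiently large, and in particular so that $w\le\ln^2M\le K\le M^2$. The conditions on $\alpha_1,\dots,\alpha_7$ use only the bound $w\le K$, so the choice is not circular.

Besides the sums $S_X$, the algorithm uses
$$m(A)=\mu\{x\supseteq A:f(x)=0\},\qquad\mathrm{cov}(A)=\mu\{x\supseteq A:x\in X\},$$
and, for $j\notin A$,
$$u(A,j)=\mu\{x\supseteq A:f(x)=0,\ f(x\cup j)=1\}=m(A)-m(A\cup j)/p_j.$$

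The algorithm runs in at most $4/\rho+1$ rounds, and $X$ is fixed within a round. A round can ask for at most $2^{O(n)}$ different quantities. By (1), each is the expectation of a function bounded by $\beta^r=K^{O(1)}$.

We first estimate the $p_i$ to sufficiently small inverse-polynomial error, and then draw a fresh sample for each round. By Hoeffding's inequality and a union bound, $M^{O(1)}\log(1/\delta)$ examples make all estimates accurate to $\tau/2$ with probability $1-\delta$. We assume that this happens.

As in [20], deleting the terms with more than $w$ variables changes $f$ on a set of measure at most $2Mq^w$. By the choice of $\alpha_8$, this measure is less than $\tau$, and each estimated quantity changes by at most $\tau/2$. So **we assume that all terms have size at most $w$ and that all estimates are accurate to $\tau$**. It suffices to achieve error $3\epsilon/4$.

### 4.2 Identifying the Last Few Variables

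The procedure `Complete`$(A)$ builds a tree of depth $\sigma$ with root $A$, and returns all its nodes. The children of a node $A'$ are the sets $A'\cup j$, for the $N=\lceil2\beta^{2\sigma+2}\ln(1/\eta)\rceil$ variables $j\notin A'$ with the largest estimates of $u(A',j)$. The tree has $K^{O(\log K)}$ nodes.

**Lemma 3.** If $T$ is a term, $A\subseteq T$ and $|T\setminus A|\le\sigma$, then `Complete`$(A)$ returns some $A'\subseteq T$ with $m(A')\le\eta$.

*Proof.* Since $m(T)=0$, it is enough to show that if $m(A)>\eta$ then some child of $A$ lies in $T$.

Write $T\setminus A=\{j_1,j_2,\dots\}$. Adding these variables in order to a negative point $x\supseteq A$ makes it positive at some step $t$. The points for which this happens at step $t$ have measure at most $\beta^{t-1}u(A,j_t)$. Hence some $j\in T\setminus A$ has $u(A,j)\ge\beta^{-\sigma}m(A)$. As $\tau\le\beta^{-\sigma}\eta/4$, every $j'$ whose estimate is at least that of $j$ has $u(A,j')\ge\beta^{-\sigma}m(A)/2$.

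We count such variables by the entropy proof of Chang's inequality [8]. Condition $\mu$ on $x\supseteq A$ and $f(x)=0$. The resulting distribution has divergence $\ln(1/m(A))$ from $\mu$, and it gives $x_{j'}$ the mean $p_{j'}(1-u(A,j')/m(A))$. Divergence from a product measure is at least the sum of the divergences of the marginals. Thus
$$\frac2{\beta^2}\sum_{j'\notin A}\Big(\frac{u(A,j')}{m(A)}\Big)^2\le\ln\frac1\eta.$$
There are therefore at most $N$ such variables, and $A\cup j$ is a child of $A$. ∎

### 4.3 The Main Loop

The procedure `Grow`$(U,\mathcal R,\gamma)$ searches the subsets of $U$, starting from the empty set. It keeps a set $A$ if the estimate of $S_X(\mathcal R;A)$ is at least $\gamma$, and it examines all one-element extensions of each kept set. It gives up if it keeps more than
$$2M\,4^w\,(L+2c)^{\beta\ln(8L)}\tag{7}$$
sets.

The algorithm `LearnCodegree` starts with $h\equiv0$ and repeats the following round, with $X=h^{-1}(0)$.

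1. Start a list with all sets of fewer than $c$ variables.
2. For each set $B$ of $d=2c-1$ variables, let $U_B$ consist of $B$ and the $L$ variables $j\notin B$ with the largest estimates of $S_X(B\cup j)$.
3. Run `Grow`$(U_B,\mathcal R,\gamma)$ for every $B$, every partition $\mathcal R$ of an $r$-subset of $U_B$ into $c$ blocks, and every power of two $\gamma\in[\rho,1]$. Add the kept sets to the list.
4. Run `Complete` on every listed set. If some returned set $A$ has estimates satisfying $\widehat{\mathrm{cov}}(A)\ge\rho/2$ and $\widehat m(A)\le\epsilon\,\widehat{\mathrm{cov}}(A)/4$, add one such $A$ to $h$ as a term. Otherwise stop and output $h$.

Since $\tau\le\epsilon\rho/64$, an added set has $\mathrm{cov}(A)\ge\rho/4$ and $m(A)\le\epsilon\,\mathrm{cov}(A)/2$. The values $\mathrm{cov}(A)$ of the added sets sum to at most $1$. So at most $4/\rho$ terms are added, and $\mu\{h=1,f=0\}\le\epsilon/2$. The running time is
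$$M^{O(1)}\,K^{O(\log K)}\log(1/\delta).\tag{8}$$

Call $A$ *useful* if $\mathrm{cov}(A)\ge\rho$ and $m(A)\le\epsilon\,\mathrm{cov}(A)/8$. Every useful set passes the test in Step 4. The next lemma says when a useful set is found.

**Lemma 4.** Let $X'\subseteq X$ be a down-set with $\mu(X\setminus X')\le3M\rho$. Suppose that a term $T$ with $|T|>\sigma$, a $d$-set $B\subseteq T$ and a number $y\ge M^2\rho$ have the following properties.

**(a)** $S_{X'}(B\cup j)\ge y/4$ for all but $\sigma_0$ of the variables $j\in T\setminus B$.

**(b)** At most $L$ variables $j\notin B$ have $S_{X'}(B\cup j)\ge y/8$.

**(c)** For every $r$-set $R\subseteq T$ there are a partition $\mathcal R$ of $R$ into $c$ blocks and a set $Z\subseteq X'$ such that:

- $Z$ is a disjoint union of sets, each $(T'\cup R)$-closed for some term $T'$;
- $\mu\{z\in Z:z\supseteq T\}\ge y$ and $\mu(Z)\le Ly$;
- $|S_{X'}(\mathcal R;A)-\mu\{z\in Z:z\supseteq A\}|\le y/16$ for all $A$.

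Then the algorithm does not stop in this round.

*Proof.* The estimates of $S_X$ are within $\tau+4^c\cdot3M\rho\le y/16$ of $S_{X'}$. So (a) and (b) give $|T\setminus U_B|\le\sigma_0$. Since $\sigma\ge\sigma_0+r$, there is an $r$-set $R\subseteq T\cap U_B$. Consider the run of `Grow` with the partition from (c) and with $y/4<\gamma\le y/2$.

A kept set $A$ has $\mu\{z\in Z:z\supseteq A\}\ge y/8\ge\mu(Z)/(8L)$. By Fact 1, some term $T'$ satisfies $|A\setminus(T'\cup R)|\le\beta\ln(8L)$. The number of such subsets of $U_B$ is at most (7), so the run does not give up.

Every subset of $T\cap U_B$ has estimate at least $7y/8$, so $T\cap U_B$ is kept. By Lemma 3, `Complete` returns some $A'\subseteq T$ with $m(A')\le\eta$. As $\mathrm{cov}(A')\ge y\ge\rho$, the set $A'$ is useful. ∎

It remains to rule out that the algorithm stops while
$$\mu\{z\in X:f(z)=1\}>\epsilon/4.\tag{9}$$
In the next two sections we assume that it does, and derive a contradiction from Lemma 4. Step 1 and Lemma 3 (with $A=\emptyset$) give two consequences of stopping.

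**(S1)** No set of fewer than $c$ variables is useful.

**(S2)** Every term $T$ with $|T|\le\sigma$ has $\mathrm{cov}(T)<\rho$.

## 5 Learning Monotone Read-$k$ DNF

Here $c=d=1$. Let $X'$ consist of the points of $X$ that satisfy no term of size at most $\sigma$. By (S2), $\mu(X\setminus X')\le2M\rho$, so the positive points of $X'$ have measure at least $\epsilon/8$. We use the notation of Section 3.2 for the down-set $X'$.

For a set $B$ of variables, let
$$\Omega(B)=\{z\in X':f(z)=1,\ f(z\setminus B)=0\}.$$
Write $\iota_v=\mu(\Omega(\{v\}))$ and $\iota=\sum_v\iota_v$. Delete the variables of $B=\{v_1,v_2,\dots\}$ in order from a point of $\Omega(B)$. Just before the point turns negative, it lies in $\Omega(\{v_t\})$ for some $t$. The starting points with a given $t$ have measure at most $\beta^{t-1}\iota_{v_t}$. Therefore
$$\mu(\Omega(B))\le\beta^{|B|}\sum_{v\in B}\iota_v.\tag{10}$$

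**The pivotal mass is large.** Some term $T_0$ has $\mu\{z\in X':z\supseteq T_0\}\ge\epsilon/(16M)$. This forces $|T_0|\le\beta\ln(16M/\epsilon)$. By (S1) and (9), $m(\emptyset)\ge\epsilon^2/32$.

The event $f(z\setminus T_0)=0$ is decreasing, and given $z\supseteq T_0$ it has probability at least $m(\emptyset)$. Fact 1 gives $\mu(\Omega(T_0))\ge\epsilon^3/(512M)$. By (10),
$$\iota\ge M^{-O(1)},\tag{11}$$
where the exponent depends only on $\beta$.

**Dissimilar terms rarely fire together.** Let $|B|\le2$ and $z\in\Omega(B)\setminus Y$. Then $z$ satisfies terms $T_1,T_2$ with $|T_2\setminus T_1|>D$. Both meet $B$, so there are at most $4k^2$ choices for the pair. The set $\{z\in\Omega(B):z\supseteq T_1\}$ is $T_1$-closed, so Fact 1 gives
$$\mu(\Omega(B)\setminus Y)\le4k^2q^D\,\mu(\Omega(B)).\tag{12}$$
For $B=\{v\}$ this shows $\iota_v\le2\mu(\Omega(\{v\})\cap Y)$. A point has at most $w$ pivotal variables, so
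$$\iota\le2w\,\mu(Y).\tag{13}$$

Take $H=\emptyset$ in Lemma 2. A variable shares a term with at most $kw$ others. By (D2), (10), (12) and (13),
$$\sum_{B\in\mathcal B}\mathrm{Far}(B)\le4k^2q^D\beta^2\cdot kw\,\iota\le8\beta^2k^3w^2q^D\mu(Y)\le\mu(Y).$$
Thus (2) holds.

**Finding a term.** Apply Lemma 2 with $t(T)=\sum_{v\in T}\iota_v$. These weights sum to at most $k\iota\le2kw\,\mu(Y)$. We obtain an exposed term $T$, with witness $B=\{v\}$, such that $t(T)\le16kw^3y_T$. By (3), (11) and (13), we have $y_T\ge M^2\rho$.

We check Lemma 4 with $y=y_T$. Property (a) is the definition of an exposed term.

For (b), note that $\partial_{\{v,j\}}f(z)>0$ only if both $v$ and $j$ are pivotal at $z$. So $S_{X'}(\{v,j\})>0$ only if $v$ and $j$ share a term, which holds for at most $kw\le L$ variables $j$.

For (c), use $R$ as the single block and let $Z=\{z\in\Omega(R):z\supseteq R\}$. Then $S_{X'}(\mathcal R;A)=\mu\{z\in Z:z\supseteq A\}$ exactly. Splitting $Z$ according to $T(z)$ gives closed parts of the required form. Every term satisfied by a point of $Y_T$ omits at most $D<r$ variables of $T$ and so meets $R$. Hence $Y_T\subseteq Z$. Finally, (10) gives $\mu(Z)\le\beta^rt(T)\le Ly_T$.

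Lemma 4 now contradicts the assumption that the algorithm stopped. Since $K^{O(\log K)}\le k^{O(\log k)}M^{O(1)}$, the bound (8) gives our first result.

**Theorem 1.** Under any constant-bounded product distribution, `LearnCodegree` learns monotone read-$k$ DNF in time $\mathrm{poly}(n,1/\epsilon)\cdot k^{O(\log k)}\cdot\log(1/\delta)$. It uses $\mathrm{poly}(n,k,1/\epsilon)\log(1/\delta)$ random examples and outputs a monotone DNF with $\mathrm{poly}(n,k,1/\epsilon)$ terms.

**Corollary 1.** Under any constant-bounded product distribution, monotone read-$2^{O(\sqrt{\log n})}$ DNF are learnable from random examples in time $\mathrm{poly}(n,1/\epsilon,\log(1/\delta))$.

## 6 Learning Monotone DNF of Bounded Codegree

Now let $c\ge2$, so that $\epsilon\ge1/K$. There are two new difficulties. A variable may lie in polynomially many terms, and the derivative used by `Grow` can be negative. In the analysis below, the exponents in $K^{\pm O(1)}$ depend only on $c$ and $\beta$, and not on the $\alpha_i$.

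### 6.1 Removing Heavy Cores

The following lemma is a version of Rossman's quasi-sunflower argument [16].

**Lemma 5.** There is a family $\mathcal C$ of sets with $|C|<c$ and $m(C)\le\eta$ for every $C\in\mathcal C$, such that the following holds. If $\mathcal L$ is the set of terms that have more than $\sigma$ variables and contain no member of $\mathcal C$, then $\sum_{T\in\mathcal L}p(T)\le\Lambda:=kK^{2c}$.

*Proof.* Start with all terms of size greater than $\sigma$ in $\mathcal L$. Write $\Lambda_C=\sum_{T\in\mathcal L,\,T\supseteq C}p(T\setminus C)$. While some $C$ with $|C|<c$ has $\Lambda_C>kK^{2(c-|C|)}$, choose a largest such set, add it to $\mathcal C$, and remove from $\mathcal L$ the terms containing it. When this process ends, the bound for $C=\emptyset$ is the required one.

It remains to bound $m(C)$ for a chosen set $C$. Consider the moment when it is chosen, and fix $T\in\mathcal L$ containing $C$. Consider the terms $T'\in\mathcal L$ with $T'\cap T\supsetneq C$.

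If $|T'\cap T|<c$, assign $T'$ to the set $C'=T'\cap T$. Otherwise assign it to any $c$-set $C'$ with $C\subset C'\subseteq T'\cap T$. The sum of $p(T'\setminus T)$ over the terms assigned to $C'$ is at most
$$kK^{2(c-|C'|)}\le\Lambda_CK^{-2|C'\setminus C|}.$$
This follows from the maximality of $C$ when $|C'|<c$, and from the codegree bound when $|C'|=c$. Summing over $C'$ gives at most $\Lambda_C\sum_{i\ge1}(w/K^2)^i\le2\Lambda_C/K$.

So the sets $T\setminus C$ satisfy $\Delta\le2\Lambda_C^2/K$ in Fact 2, and $m(C)\le e^{-K/4}\le\eta$. ∎

Let $X'$ consist of the points of $X$ that contain no member of $\mathcal C$ and no term of size at most $\sigma$. By (S1) and (S2), each excluded set has $\mathrm{cov}<\rho$. Hence $\mu(X\setminus X')\le3M\rho$, and the positive points of $X'$ have measure at least $\epsilon/8$.

Points of $X'$ satisfy only terms in $\mathcal L$, so for the rest of the analysis "term" means a member of $\mathcal L$. We use the notation of Section 3.2 for $X'$.

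At most $k|A|^c$ terms share $c$ or more variables with a set $A$. Every other term has $p(T\setminus A)\le\beta^cp(T)$. So $\sum_Tp(T\setminus A)\le k|A|^c+\beta^c\Lambda$. Applying this repeatedly gives
$$\sum_{T_1,\dots,T_{c+1}}p(T_1\cup\dots\cup T_{c+1})\le K^{O(1)}.\tag{14}$$

### 6.2 Bounding Accidental Overlaps

Let $A^+$ be the union of the terms that share at least $c$ variables with $A$. Then $|A^+|\le kw|A|^c$, and every term $T$ is contained in both $T^+$ and $T^{++}=(T^+)^+$. Define
$$\lambda_j=\sum_{T:\ j\in T^{++}}p(T),\qquad H=\{j:\lambda_j>\theta\}.$$
Since $\sum_j\lambda_j\le K^{O(1)}$, we have $|H|\le K^{O(1)}/\theta$. By the choice of $\sigma$,
$$\sum_{T:\ |T\cap H|\ge c}p(T)\le k|H|^cq^\sigma\le\theta.\tag{15}$$

Let $T$ be a term and let $B$ avoid $H$. Call a term $T'$ *stray for $(T,B)$* if it meets $B$ and $|T'\setminus T|>D/2$. Separating the terms according to whether they share fewer than $c$ variables with $T$, we get
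$$\mu(z\text{ satisfies a stray term}\mid z\supseteq T)\le\beta^c|B|\theta+kw^cq^{D/2}\le(\beta^c|B|+1)\theta.\tag{16}$$

We also record a criterion for membership in $Y$.

**(Y)** If $z\in X'$ is positive and every term $T'$ that it satisfies has $|T'\setminus T(z)|\le D/2$, then $z\in Y$.

Indeed, $T(z)$ is a smallest satisfied term, so $|T(z)\setminus T'|\le D/2$ as well.

**Lemma 6.** $\mu(Y)\ge K^{-O(1)}$.

*Proof.* Let $\Omega_T$ be the $T$-closed set of positive $z\in X'$ with $T(z)=T$. Discard the terms with $|T\cap H|\ge c$, and those with $\mu(\Omega_T)<\epsilon\,p(T)/(32\Lambda)$. By (15) and Lemma 5, the remaining terms have $\sum\mu(\Omega_T)\ge\epsilon/16$.

Let $T$ be a remaining term and put $C=T\cap H$, so $|C|<c$. Since $X'$ is a down-set,
$$\mathrm{cov}(C)\ge p(C)\,\mu(X'\mid z\supseteq T)\ge\beta^{-c}\epsilon/(32\Lambda)\ge\rho.$$
By (S1), $m(C)>\epsilon\,\mathrm{cov}(C)/8\ge K^{-O(1)}$.

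Let $E$ be the decreasing event that $f((z\setminus T)\cup C)=0$ and that $z$ satisfies no term which is stray for $(T,T\setminus H)$. By (16) and the choice of $\theta$,
$$\mu(E\mid z\supseteq T)\ge m(C)-(\beta^cw+1)\theta\ge m(C)/2.$$
For $z\in\Omega_T\cap E$, every satisfied term meets $T\setminus H$ and is not stray. So $z\in Y$ by (Y). Fact 1 gives $y_T\ge\mu(\Omega_T)\,m(C)/2$, and summing over the remaining terms proves the lemma. ∎

**Lemma 7.** $\sum_{B\in\mathcal B}\mathrm{Far}(B)\le K^{O(1)}\theta$.

*Proof.* Suppose $z$ contributes to $\mathrm{Far}(B)$. By (D2), the terms satisfied by $z$ cover $B$, and each of them meets $B$.

Put $T_1=T(z)$. While $B\not\subseteq T_1^+\cup\dots\cup T_i^+$, let $T_{i+1}$ be a satisfied term containing an element of $B$ outside this union. The process ends with $e\le2c$ terms. Any two of them share fewer than $c$ variables, so
$$p(T_1\cup\dots\cup T_e)=O\big(p(T_1)\cdots p(T_e)\big).$$
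We take a union bound over $B$ and $T_1,\dots,T_e$, in three cases. Recall that $B$ avoids $H$ and is contained in a term.

*Case 1: $e=1$.* Then $B\subseteq T_1^+$, which leaves $K^{O(1)}$ choices for $B$. By (Y), $z$ satisfies a term that is stray for $(T_1,B)$. By (16), the total contribution is at most $\Lambda K^{O(1)}\theta$.

*Case 2: $e\ge2$, and $A=T_1^+\cup\dots\cup T_{e-1}^+$ contains at least $c$ elements of $B$.* Then $B\subseteq A^+$, so $T_1,\dots,T_{e-1}$ leave $K^{O(1)}$ choices for $B$. The term $T_e$ meets $B$, so the sum of $p(T_e)$ over its choices is at most $2c\theta$. The total is at most $\Lambda^{e-1}K^{O(1)}\theta$.

*Case 3: otherwise.* Now $e\ge2$ and $T_e^+$ contains at least $c$ elements of $B$. Thus $B\subseteq T_e^{++}$, and $T_e$ leaves $K^{O(1)}$ choices for $B$. Since $T_1$ meets $B$, the set $T_e^{++}$ contains a variable of $T_1\setminus H$. For fixed $T_1$, the sum of $p(T_e)$ over such terms is at most $w\theta$. The total is again at most $\Lambda^{e-1}K^{O(1)}\theta$. ∎

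### 6.3 Finding a Term

For large enough $\alpha_1$, Lemmas 6 and 7 and inequality (15) imply (2). Apply Lemma 2 with
$$t(T)=\sum p(T_1\cup\dots\cup T_{c+1}),$$
where the sum is over tuples of terms, with repetition allowed, such that $|T\cap(T_1\cup\dots\cup T_c)|\ge c$. Terms outside $\mathcal L$ get weight zero.

Each tuple is counted for at most $k(cw)^c$ terms $T$, so $\sum_Tt(T)\le K^{O(1)}$ by (14). With Lemma 6, we obtain an exposed term $T$, with witness $B$, such that
$$y_T\ge M^2\rho,\qquad t(T)\le K^{O(1)}y_T.\tag{17}$$
We check Lemma 4 with $y=y_T$. Property (a) holds because $T$ is exposed.

**Property (b).** Suppose $\partial_{B\cup j}f(z)\ne0$ for some $z\in X'$. By (D2), $z$ satisfies terms $T_1,\dots,T_c$ covering $c$ elements of $B$, and a term $T_{c+1}$ containing $j$. Hence
$$\sum_{j\notin B}|S_{X'}(B\cup j)|\le4^cw\,t(T)\le K^{O(1)}y_T,$$
and (b) follows.

**Property (c).** Fix an $r$-set $R\subseteq T$. Call a term *big* if it contains at least $r/(2c)$ elements of $R$, and *small* otherwise. Since $r\ge2c^2$, there are at most $kr^c$ big terms.

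Assign each element of $R$ independently to one of $c$ blocks. The probability that some big term misses some block is at most $ckr^c\exp(-r/(2c^2))<1$. Fix a partition $\mathcal R$ in which every block meets every big term. Its blocks are nonempty because $T$ is big.

Let $Z$ be the set of positive $z\in X'$ that contain $R$ and satisfy only big terms. Splitting $Z$ according to $T(z)$ gives closed parts of the required form. Since $r\ge2D$, we have $Y_T\subseteq Z$. Also,
$$\mu(Z)\le\sum_{T'\text{ big}}p(T')\le t(T)\le Ly_T.$$

For $z\in Z$, deleting any block falsifies every satisfied term, so $\partial_{\mathcal R}f(z)=1$. For negative $z$ the derivative is $0$.

Every other $z\in X'$ containing $R$ satisfies a small term. At such a point $\partial_{\mathcal R}f(z)=\partial_{\mathcal R}g(z)$, where $g$ is the OR of the small terms. Indeed, both functions equal $1$ at $z$, and no big term survives the deletion of a block.

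The derivative $\partial_{\mathcal R}g(z)$ vanishes unless each block $R_i$ meets a satisfied small term $T_i$. In that case $T_1\cup\dots\cup T_c$ contains at least $c$ elements of $T$, but fewer than $r/2$ elements of $R$. The points $z\supseteq R$ for which this happens have measure at most $q^{r/2}t(T)$. By (17) and the choice of $r$, every set $A$ satisfies
$$\big|S_{X'}(\mathcal R;A)-\mu\{z\in Z:z\supseteq A\}\big|\le2^cq^{r/2}t(T)\le y_T/16.$$

This proves (c), and Lemma 4 again contradicts the assumption that the algorithm stopped. Together with (8), and with Theorem 1 for $c=1$, we have shown the following.

**Theorem 2.** Fix $c\ge1$. Under any constant-bounded product distribution, `LearnCodegree` learns monotone DNF of $c$-codegree at most $k$ in time
$$\mathrm{poly}(n)\cdot(k/\epsilon)^{O(\log(k/\epsilon))}\cdot\log(1/\delta).$$
It uses $\mathrm{poly}(n,k,1/\epsilon)\log(1/\delta)$ random examples and outputs a monotone DNF with $\mathrm{poly}(n,k,1/\epsilon)$ terms.

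**Corollary 2.** Fix $c\ge1$ and let $\epsilon\ge2^{-O(\sqrt{\log n})}$. Under any constant-bounded product distribution, monotone DNF of $c$-codegree $2^{O(\sqrt{\log n})}$ are learnable from random examples in time $\mathrm{poly}(n,\log(1/\delta))$.

For example, take $n^a$ terms for a constant $a$, each an independent uniformly random set of $\ell=O(\log n)$ variables. Two terms share $c$ variables with probability at most $(\ell^2/n)^c$. For $c>2a$, the $c$-codegree is therefore at most $1$ with probability $1-o(1)$, and Corollary 2 applies.

The algorithm accesses $f$ only through expectations at accuracy $1/\mathrm{poly}(n,k,1/\epsilon)$. By Kearns's simulation [13], both theorems remain true under random classification noise of any fixed rate below $1/2$.

## 7 Open Questions

Theorem 2 is not polynomial in $1/\epsilon$ when $c\ge2$, and it would be interesting to match Theorem 1 in this respect. Our exponents also depend on $\beta$, so the results do not cover arbitrarily biased product distributions.

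Whether all polynomial-size monotone DNF can be learned in polynomial time from uniform examples remains open. By [5], such an algorithm would have to go beyond statistical queries. By Corollary 2, a family that is hard at constant error cannot have $c$-codegree $2^{O(\sqrt{\log n})}$ for any constant $c$.

## References

1. R. Agrawal and R. Srikant. Fast algorithms for mining association rules. *VLDB*, 1994.
2. A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour and S. Rudich. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*, 1994.
3. N. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *J. ACM* 43, 1996.
4. V. Feldman. Learning DNF expressions from Fourier spectrum. *COLT*, 2012. arXiv:1203.0594.
5. M.-H. Foroughmand-Araabi and S. Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.
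6. T. Hancock and Y. Mansour. Learning monotone $k\mu$ DNF formulas on product distributions. *COLT*, 1991.
7. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.* 56, 1960.
8. R. Impagliazzo, C. Moore and A. Russell. An entropic proof of Chang's inequality. *SIAM J. Discrete Math.* 28, 2014.
9. J. Jackson. An efficient membership-query algorithm for learning DNF with respect to the uniform distribution. *J. Comput. Syst. Sci.* 55, 1997.
10. J. Jackson, H. Lee, R. Servedio and A. Wan. Learning random monotone DNF. *Discrete Appl. Math.* 159, 2011.
11. S. Janson, T. Łuczak and A. Ruciński. *Random Graphs*. Wiley, 2000.
12. A. Kalai, A. Samorodnitsky and S.-H. Teng. Learning and smoothed analysis. *FOCS*, 2009.
13. M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 1998.
14. M. Kearns, M. Li and L. Valiant. Learning Boolean formulas. *J. ACM* 41, 1994.
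15. R. O'Donnell and R. Servedio. Learning monotone decision trees in polynomial time. *SIAM J. Comput.* 37, 2007.
16. B. Rossman. The monotone complexity of $k$-clique on random graphs. *SIAM J. Comput.* 43, 2014.
17. L. Sellie. Learning random monotone DNF under the uniform distribution. *COLT*, 2008.
18. R. Servedio. On learning monotone DNF under product distributions. *COLT*, 2001; *Inform. and Comput.* 193, 2004.
19. L. Valiant. A theory of the learnable. *Commun. ACM* 27, 1984.
20. K. Verbeurgt. Learning DNF under the uniform distribution in quasi-polynomial time. *COLT*, 1990.
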